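\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amsfonts}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theor}{Theorem}

\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bk}{\mathbf k}

\begin{document}
\title{A short proof of Yarotsky's error bound\\ for deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short self-contained proof of Yarotsky's theorem on the uniform approximation of functions from $\mathcal W^{n,\infty}([0,1]^d)$ by deep ReLU networks. We subtract a piecewise linear penalty from each local Taylor polynomial and take the maximum of the results. No partition of unity and no treatment of cell boundaries are needed, and the error bound is read off a single inequality. For error $\epsilon$, the network has depth $O(\ln(1/\epsilon))$ and $O(\epsilon^{-d/n})$ weights. We thus obtain the known sharper form of the theorem, without a logarithmic factor in the size.
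\end{abstract}

\section{Introduction}

A basic question about deep neural networks is how large they must be to approximate a function of given smoothness. For the ReLU activation function the standard answer is the main theorem of Yarotsky's paper \cite[Theorem 1]{yarotsky}. It states that one architecture, of depth $O(\ln(1/\epsilon))$ and with $O(\epsilon^{-d/n}\ln(1/\epsilon))$ weights, approximates every function in the unit ball of $\mathcal W^{n,\infty}([0,1]^d)$ with uniform error $\epsilon$. Yarotsky and Zhevnerchuk \cite[Theorem 3.1]{phase} later removed the logarithm from the number of weights, by evaluating polynomials once for the whole network instead of once per patch.

The proof has three ingredients: a smooth function is locally close to its Taylor polynomials, polynomials are cheap for deep networks, and local approximations can be joined into a global one. Most of the work goes into the third ingredient, for which there are two standard methods.

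The first method is a partition of unity. It is used in \cite{yarotsky}, by Schmidt-Hieber \cite{sh}, by G\"uhring et al.\ \cite{gkp}, and in the recent textbooks of Petersen and Zech \cite{pz} and Ye \cite{ye}. The network has to multiply local polynomials by bump functions. It can do this only approximately, so one must follow the errors through the products and through the sum over all patches.

In the second method the network finds the grid cell containing the input, retrieves the Taylor coefficients of that cell, and multiplies them by local monomials. A continuous function cannot identify the cell near cell boundaries, so the approximation is then repaired by taking medians of shifted copies. This is the approach of Lu et al.\ \cite{lu}. Nagler \cite{nagler} has recently simplified its components.

In this paper we join the local approximations by taking a maximum. Each Taylor polynomial is lowered, away from its base point, by a penalty large enough to keep it below $f+\epsilon$ on the whole cube. Near the base point the penalty is zero and the polynomial is above $f-\epsilon$. The maximum of the lowered polynomials is therefore within $\epsilon$ of $f$. A ReLU network computes both the penalties and the maximum exactly.

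Section \ref{sec:model} fixes the network model, which is that of \cite{yarotsky}. Section \ref{sec:upper} contains the proof, which uses no earlier results on neural networks.
\begin{itemize}
\item In Subsection \ref{sec:poly} we prove the known fact that a fixed polynomial can be approximated exponentially fast (Proposition \ref{th:poly}).
\item In Subsection \ref{sec:smooth} we deduce Yarotsky's theorem, with the improved number of weights $O(\epsilon^{-d/n})$ (Theorem \ref{th:main}).
\end{itemize}
Section \ref{sec:discus} compares the argument with the earlier ones and describes its scope.

The closest precedents of our construction concern low smoothness. Recovering a Lipschitz function as a maximum of cones goes back to McShane \cite{mcshane}, and Beck et al.\ \cite[Section 3.1]{bjk} implement this formula by ReLU networks. For $n=1$ our approximation is essentially theirs. Maxima of paraboloids are used to approximate semiconvex functions in the max-plus methods of optimal control \cite{fm, agl}, where $M$ terms give an error of order $M^{-2/d}$ \cite{gmq}. Proposition \ref{th:poly} rests on Yarotsky's approximation of the square, which uses Telgarsky's sawtooth functions \cite{telgarsky}, and on his reduction of products to squares. We write the squaring step in the telescoping form of Huybrechs \cite[Section 3.2]{huybrechs}, in centered coordinates. Expanding all the local polynomials in the same monomials is also standard (see, e.g., \cite[Lemma C.4]{gkp}). Our contribution is the observation that a maximum of Taylor polynomials with flat-bottomed piecewise linear penalties gives the full rate for every $n$. We do not know of an earlier proof along these lines.

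\section{The network model}\label{sec:model}

Let $\sigma(t)=\max(0,t)$. A \emph{ReLU network} is made of units arranged in layers, with the input units in the first layer and a single output unit in the last. A hidden unit computes $\sigma(\sum_j w_jy_j+b)$, where the $y_j$ are the values of some units from any earlier layers. The output unit computes such an affine expression without applying $\sigma$. Hidden and output units are called \emph{computation units}, the numbers $w_j$ and $b$ are the \emph{weights}, and the \emph{depth} is the number of layers. An \emph{architecture} is a network whose weights have not been assigned values. A network with $W$ weights has at most $W$ computation units and depth at most $W+1$.

We will freely use hidden units that omit $\sigma$. Since $t=\sigma(t)-\sigma(-t)$, each of them can be replaced by two ReLU units in the same layer. This keeps the depth and multiplies the number of weights by at most 4, and the resulting architecture does not depend on the values of the weights. In particular, we can compose networks and form their linear combinations. We also use the identities
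\begin{equation}\label{eq:absmax}
|t|=\sigma(t)+\sigma(-t),\qquad \max(s,t)=s+\sigma(t-s).
\end{equation}
Applying the second one along a balanced binary tree, we compute the maximum of $M\ge2$ numbers with $O(M)$ weights and $O(\ln M)$ layers.

\section{The upper bound}\label{sec:upper}

We write $\|\cdot\|_\infty$ for the uniform norm on $[0,1]^d$ and $|\bx|=|x_1|+\ldots+|x_d|$ for the $\ell^1$ norm of a vector. For a multi-index $\bk\in\{0,1,\ldots\}^d$ we use the usual notation $\bk!$, $\bx^{\bk}$ and $D^{\bk}$. A network and the function it computes are denoted by the same letter.

\subsection{Fast approximation of polynomials}\label{sec:poly}

\begin{prop}\label{th:poly}
For every polynomial $u$ on $[0,1]^d$ there are ReLU networks $u_1,u_2,\ldots$ such that $u_m$ has $O(m)$ weights and $\|u-u_m\|_\infty=O(4^{-m})$. The implied constants depend only on $u$.
\end{prop}

\begin{proof}
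Given $t\in[-1,1]$, set $t_0=t$ and $t_j=|t_{j-1}|-2^{-j}$. By induction, $|t_j|\le2^{-j}$. Squaring the equality $|t_{j-1}|=t_j+2^{-j}$ gives $t_{j-1}^2-t_j^2=2^{1-j}t_j+4^{-j}$, and so
$$S_m(t):=\sum_{j=1}^m\big(2^{1-j}t_j+4^{-j}\big)=t^2-t_m^2.$$
By \eqref{eq:absmax}, the sum $S_m$ is computed by a network with $O(m)$ weights. It differs from $t^2$ by at most $4^{-m}$ on $[-1,1]$.

Let $\mathcal A$ be the set of all functions $u:[0,1]^d\to\mathbb R$ that admit networks $u_m$ as in the statement. It is a vector space containing the affine functions. We claim that $u\in\mathcal A$ implies $u^2\in\mathcal A$. The functions $u_m$ are continuous and converge uniformly to $u$, so after multiplying by a constant we may assume that $u$ and all the $u_m$ take values in $[-1,1]$. The network $S_m\circ u_m$ then has $O(m)$ weights, and
$$\|S_m\circ u_m-u^2\|_\infty\le4^{-m}+2\|u_m-u\|_\infty=O(4^{-m}).$$
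This proves the claim. Since $2uv=(u+v)^2-u^2-v^2$, the space $\mathcal A$ is closed under products, and hence contains all polynomials.
\end{proof}

\subsection{Approximation of smooth functions by a maximum}\label{sec:smooth}

Let $F_{d,n}$ be the unit ball of $\mathcal W^{n,\infty}([0,1]^d)$, that is, the set of functions whose weak derivatives $D^{\bk}f$, $0\le|\bk|\le n$, are bounded by 1 in absolute value almost everywhere. As usual, we identify $f\in F_{d,n}$ with its continuous representative. This representative is of class $C^{n-1}$, and its derivatives of order $n-1$ are 1-Lipschitz with respect to the $\ell^1$ norm.

\begin{theor}\label{th:main}
Let $d,n$ be positive integers. There is a constant $c=c(d,n)$ such that for every $\epsilon\in(0,1)$ some ReLU network architecture has the following properties:
\begin{enumerate}
\item for each $f\in F_{d,n}$, a suitable choice of its weights gives a function $\widetilde f$ with $\|f-\widetilde f\|_\infty\le\epsilon$;
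\item its depth is at most $c(\ln(1/\epsilon)+1)$, and it has at most $c\epsilon^{-d/n}$ weights and computation units.
\end{enumerate}
\end{theor}

Theorem 1 of \cite{yarotsky} is the same statement with the larger bound $c\epsilon^{-d/n}(\ln(1/\epsilon)+1)$ on the number of weights and computation units.

\begin{proof}
All implied constants depend only on $d$ and $n$. Let $f\in F_{d,n}$. For $\bz\in[0,1]^d$, expand the Taylor polynomial of $f$ at $\bz$ in monomials:
$$P_{\bz}(\bx)=\sum_{|\bk|<n}\frac{D^{\bk}f(\bz)}{\bk!}(\bx-\bz)^{\bk}=\sum_{|\bk|<n}a_{\bz,\bk}\,\bx^{\bk}.$$
For all $\bx,\bz\in[0,1]^d$ we have
\begin{equation}\label{eq:taylor}
|f(\bx)-P_{\bz}(\bx)|\le|\bx-\bz|^n,\qquad \sum_{|\bk|<n}|a_{\bz,\bk}|\le\sum_{\bk}\frac{2^{|\bk|}}{\bk!}=e^{2d}.
\end{equation}
The first bound follows from Taylor's formula for $t\mapsto f(\bz+t(\bx-\bz))$ on $[0,1]$, whose derivative of order $n-1$ is Lipschitz with constant $|\bx-\bz|^n$. The second holds because the absolute values of the coefficients of $(\bx-\bz)^{\bk}$, as a polynomial in $\bx$, add up to at most $2^{|\bk|}$.

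\medskip\noindent\emph{Construction.}
By Proposition \ref{th:poly}, there are networks $q_{\bk}$, $|\bk|<n$, with $O(\ln(1/\epsilon)+1)$ weights in total, that approximate the monomials $\bx^{\bk}$ with error at most $e^{-2d}\epsilon/2$. Set
$$h=(\epsilon/2)^{1/n},\qquad N=\lceil d/h\rceil,\qquad Z=\{0,\tfrac1N,\ldots,1\}^d.$$
For $\bz\in Z$, define the approximate Taylor polynomial and the penalty by
$$\widetilde P_{\bz}=\sum_{|\bk|<n}a_{\bz,\bk}\,q_{\bk},\qquad \rho_{\bz}(\bx)=nd^{n-1}\sigma\big(|\bx-\bz|-h\big).$$
Our approximation is
\begin{equation}\label{eq:approx}
\widetilde f=\max_{\bz\in Z}\big(\widetilde P_{\bz}-\rho_{\bz}\big).
\end{equation}

\medskip\noindent\emph{Error.}
On $[0,d]$ the function $r\mapsto r^n$ is increasing and has slope at most $nd^{n-1}$, so $|\bx-\bz|^n\le h^n+\rho_{\bz}(\bx)$. Hence the first bound in \eqref{eq:taylor} gives $|f-P_{\bz}|\le\epsilon/2+\rho_{\bz}$. The second gives $|P_{\bz}-\widetilde P_{\bz}|\le\epsilon/2$. Together,
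\begin{equation}\label{eq:key}
|f(\bx)-\widetilde P_{\bz}(\bx)|\le\epsilon+\rho_{\bz}(\bx)\qquad\text{for all }\bx\in[0,1]^d,\ \bz\in Z.
\end{equation}
Fix $\bx\in[0,1]^d$. By \eqref{eq:key}, every term of the maximum \eqref{eq:approx} is at most $f(\bx)+\epsilon$ at $\bx$. Some $\bz\in Z$ satisfies $|\bx-\bz|\le d/N\le h$, and then $\rho_{\bz}(\bx)=0$. By \eqref{eq:key} again, the term of this $\bz$ is at least $f(\bx)-\epsilon$. Thus $|f(\bx)-\widetilde f(\bx)|\le\epsilon$.

\medskip\noindent\emph{Complexity.}
The grid $Z$ has $M=(N+1)^d=O(\epsilon^{-d/n})$ points. The network first computes the functions $q_{\bk}$, once, using $O(\ln(1/\epsilon)+1)$ weights and layers. It then computes the $M$ differences $\widetilde P_{\bz}-\rho_{\bz}$ in parallel. By \eqref{eq:absmax}, each takes $O(1)$ further weights and layers. Finally, it computes their maximum with $O(M)$ weights and $O(\ln M)$ layers. In all, the depth is $O(\ln(1/\epsilon)+1)$ and the number of weights is $O(M+\ln(1/\epsilon)+1)=O(\epsilon^{-d/n})$. The function $f$ enters only through the weights $a_{\bz,\bk}$, so one architecture serves all of $F_{d,n}$.
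\end{proof}

\section{Discussion}\label{sec:discus}

\paragraph{Maximum vs.\ partition of unity.}
The proof in \cite{yarotsky} constructs a partition of unity and an approximate multiplication that vanishes exactly when one factor does. It then controls the range and the error in a chain of such multiplications for each patch, and counts overlapping supports to add up the errors. Formula \eqref{eq:approx} and inequality \eqref{eq:key} replace these steps. We localize by subtracting rather than by multiplying, and a network subtracts exactly. Also, errors in different terms of a maximum do not add up. The only approximate computation left in the network is that of a fixed finite list of monomials. For this reason the soft closure argument of Proposition \ref{th:poly} is enough, and the logarithm is added to the size instead of multiplying it.

\paragraph{Maximum vs.\ locating the cell.}
Unlike the networks of \cite{lu, nagler}, ours never determines which cell contains $\bx$. The maximum in \eqref{eq:approx} need not even be attained at a grid point near $\bx$, since \eqref{eq:key} holds on the whole cube. So there is no exceptional region and no median step. The Taylor coefficients are weights rather than computed values, so no multiplication subnetwork is needed to apply them.

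\paragraph{Other domains.}
The proof uses only two properties of the grid: its cardinality, and the fact that every point of the cube is within distance $h$ of it. If accuracy is required only on a subset $X\subset[0,1]^d$, we can take for $Z$ any finite subset of the cube that comes within distance $h$ of every point of $X$. If $Z$ has $M$ points, the same proof gives error $\epsilon$ on $X$ with $O(M+\ln(1/\epsilon))$ weights.

\paragraph{Limitations.}
Our weights depend continuously on $f$, and under this restriction the order $\epsilon^{-d/n}$ cannot be improved \cite{dhm}. The faster rates of \cite{phase, lu, nagler} come from discontinuous encodings of the Taylor coefficients, and we do not reprove them. We also make no claim about approximating the derivatives of $f$, which a partition of unity can provide \cite{gkp}.

\begin{thebibliography}{99}

\bibitem{agl} M.~Akian, S.~Gaubert, and A.~Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. \emph{SIAM J. Control Optim.}, 47:817--848, 2008.

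\bibitem{bjk} C.~Beck, A.~Jentzen, and B.~Kuckuck. Full error analysis for the training of deep neural networks. arXiv:1910.00121, 2019.

\bibitem{dhm} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem{fm} W.~H. Fleming and W.~M. McEneaney. A max-plus-based algorithm for a Hamilton--Jacobi--Bellman equation of nonlinear filtering. \emph{SIAM J. Control Optim.}, 38:683--710, 2000.

\bibitem{gmq} S.~Gaubert, W.~McEneaney, and Z.~Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. arXiv:1109.5241, 2011.

\bibitem{gkp} I.~G\"uhring, G.~Kutyniok, and P.~Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. arXiv:1902.07896, 2019.

\bibitem{huybrechs} D.~Huybrechs. On the algorithmic construction of deep ReLU networks. arXiv:2506.19104, 2025.

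\bibitem{lu} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. arXiv:2001.03040, 2020.

\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

\bibitem{nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem{pz} P.~Petersen and J.~Zech. \emph{Mathematical theory of deep learning}. arXiv:2407.18384, 2024.

\bibitem{sh} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48:1875--1897, 2020.

\bibitem{telgarsky} M.~Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017. arXiv:1610.01145.

\bibitem{phase} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In \emph{Advances in Neural Information Processing Systems 33}, 2020. arXiv:1906.09477.

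\bibitem{ye} X.~Ye. \emph{Mathematical foundations of deep learning}. arXiv:2603.18387, 2026.

\end{thebibliography}

\end{document}
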